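# Reweighted Mixup Generalizes at a Fast Rate: Sharp Bounds for the Exact Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reweighted mixup (RMix) handles subpopulation shift by attaching importance weights to mixed samples. For generalized linear models with $n$ inputs of rank $r$, its known generalization bound has a complexity term of order $r/\sqrt n$, and the best such term for vanilla mixup is $\sqrt{r/n}$. These bounds concern a Taylor surrogate of the training loss and require a retentiveness assumption. We analyze the exact loss without that assumption and reduce the complexity term to order $r/n$, for general mixing masks. For logistic regression with $\mathrm{Beta}(\alpha,\alpha)$ mixup, logits bounded by $R$ and weights bounded by $W$, we determine the worst-case expected generalization error up to constants. For $n\gtrsim RWr$ it is
$$\min\Big\{R^{\alpha+2}\min\{W,R\}\,\frac{Wr}{n},\ \sqrt{\frac{RWr}{n}}\Big\}.$$
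Importance weighting alone stays at the second rate until $n$ is exponential in $R$. For sub-Gaussian inputs, the fast rate of RMix holds with no constraint on the parameter.

## 1 Introduction

Under subpopulation shift, groups that are rare during training may be common at test time. Importance weighting (IW) compensates by enlarging the loss of these groups, at the risk of overfitting their few examples. Han et al. [1] proposed RMix to reduce this risk. It applies the weights to samples produced by mixup [2] or CutMix [3].

The main theorem of [1] concerns generalized linear models (GLMs). Let $\Sigma_X$ be the weighted second moment of the inputs, $r$ its rank, and $\Sigma_X^{(M)}$ its masked version. On a set $\mathcal W_\gamma$ of parameters, the theorem bounds the weighted generalization error by
$$O\Big((\gamma/\rho)^{1/4}\,\frac{\sqrt{\operatorname{tr}((\Sigma_X^{(M)})^\dagger\Sigma_X)}+r}{\sqrt n}\Big)+B\sqrt{\frac{\log(2/\delta)}{2n}}.\tag{1}$$
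For vanilla mixup, the first term can be reduced to order $\sqrt{r/n}$ [4], [5].

However, these results leave three gaps. The set $\mathcal W_\gamma$ comes from a second-order expansion, so it is linked to the trained model only approximately. The constant $\rho$ comes from a retentiveness assumption, which postulates that the loss is curved on the data. Finally, comparing upper bounds does not show that RMix generalizes better than IW.

To close these gaps, we prove that mixing creates the curvature itself. A sample with logit $t$ contributes curvature about $e^{-|t|}$ to the logistic loss. After mixing, it contributes at least a constant times $(1+|t|)^{-(\alpha+2)}$, because its segments to other samples pass near the decision boundary. Our contributions are the following.

1. For the exact RMix loss and general masks, we replace the factor $(\sqrt{\operatorname{tr}}+r)/\sqrt n$ in (1) by one of the form $\sqrt{r\cdot\operatorname{tr}}/n$, without retentiveness. For vanilla mixup the constant is polynomial in the logit range (Theorem 4.1).
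2. For vanilla mixup and sub-Gaussian inputs, we prove the fast rate for unconstrained training (Theorem 4.2).
3. We determine the worst-case expected error of logistic RMix jointly in $n,r,R,W$. IW needs exponentially more samples to leave the slow rate (Theorem 4.3).

## 2 Related Work

### 2.1 Generalization of mixup-based methods

**Surrogate losses.** Zhang et al. [4] derived a quadratic regularizer from mixup and proved a $\sqrt{r/n}$ bound under retentiveness. This analysis was extended to weights in [5], to masks in [6], and to both in [1]. All four bounds use a global Rademacher complexity.

**Exact losses.** The closest work is by Oh and Yun [7]. For two symmetric Gaussian classes, they show that the sample size needed to find the optimal boundary is exponential in the separability without mixup and quadratic with it. They also observe that mixed labels keep the minimizer bounded and that mixed points lie near the boundary. Our Lemmas 4.4 and 4.5 make these two observations quantitative for general input distributions and weights.

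### 2.2 Fast rates

For empirical risk minimization in a GLM, Gonen and Shalev-Shwartz [8] bound the expected generalization error by $O(d/n)$ divided by the smallest curvature of the loss. Theorem 4.1(a) is a high-probability counterpart for weighted, masked pairs. Its proof uses localization [9], offset processes [10] and Hoeffding's representation of U-statistics [11], [12].

For the logistic loss, the smallest curvature is about $e^{-R}$. Hazan, Koren and Levy [13] show that, for the excess risk of linear predictors, an exponential constant in the fast rate is unavoidable. Our hard instance is a weighted, multidimensional variant of their three-point example. Unlike these works, we study the minimizer of the mixed loss, for which the constant turns out to be polynomial.

## 3 Preliminary

Let $z_1,\dots,z_n$, with $n\ge2$, be i.i.d. from $P=\sum_g k_gP_g$. A sample $z=(x,y,w)$ consists of a square-integrable input $x\in\mathbb R^d$, a label $y$ and the weight $w>0$ of its group. We normalize $\mathbb Ew=1$ and assume $w\le W$. Put $\Sigma_X=\mathbb E[wxx^\top]$ and $r=\operatorname{rank}\Sigma_X\ge1$.

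The loss at logit $s$ is $\ell(s,y)=A(s)-ys$, where $A$ is convex and $C^2$. We take $A$ Lipschitz, as in [1], and the labels bounded, and we scale the loss so that $|A'(s)-y|\le1$. The quantity bounded in (1) is
$$\operatorname{GError}(\theta)=L(\theta)-L_n(\theta),\qquad L_n(\theta)=\frac1n\sum_iw_i\ell(\theta^\top x_i,y_i),\qquad L=\mathbb EL_n .$$

**Reweighted mixup.** With probability $\sigma$ draw $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$, and otherwise set $\lambda=0$. Then draw a mask $M\in[0,1]^d$ with $\mathbb E[M\mid\lambda]=\lambda\mathbf 1$, independently of the data. This is the framework of [1], [6], and vanilla mixup is the case $M=\lambda\mathbf 1$. For two samples $z,z'$, define
$$\tilde x=M\odot x+(\mathbf 1-M)\odot x',\qquad \omega=\lambda w+(1-\lambda)w',$$
$$f_\theta(z,z')=\lambda w\,\ell(\theta^\top\tilde x,y)+(1-\lambda)w'\,\ell(\theta^\top\tilde x,y').$$
RMix minimizes
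$$F_n(\theta)=\frac1{n^2}\sum_{i,j}\mathbb E_{\lambda,M}f_\theta(z_i,z_j)$$
over a convex set $\Theta\ni0$. The choice $\sigma=0$ is IW.

For independent $z,z'$, let $U(\theta)=\mathbb Ef_\theta(z,z')$. Separating the terms with $i=j$ gives
$$F:=\mathbb EF_n=(1-1/n)U+L/n.$$
Let $\theta^*$ minimize $F$ over $\Theta$, and let $\hat\theta$ be any measurable minimizer of $F_n$. The models trained to accuracy $\varepsilon$ form the set
$$\widehat{\mathcal W}_\varepsilon=\{\theta\in\Theta:F_n(\theta)\le\inf\nolimits_\Theta F_n+\varepsilon\}.$$

## 4 Theory

We first give the upper bounds, then show that they are sharp, and finally explain the mechanism. All proofs are in the Appendix.

**Basic settings.** Write $\|v\|_J^2=v^\top Jv$, and define
$$H=\mathbb E[\omega\tilde x\tilde x^\top],\qquad\tau=\operatorname{tr}(H^\dagger\Sigma_X).$$
The number $\tau$ plays the role of the trace in (1). By Lemma A.1 it is always $O(r)$, and for centered inputs it is at most $W$ times that trace.

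**Assumption 4.1 (bounded logits).** The set $\Theta$ is compact. For some $R\ge1$ and all $\theta\in\Theta$, almost surely $|\theta^\top x|\le R$ and $|\theta^\top\tilde x|\le R$. We write $B$ for the length of an interval containing all values of $w\ell(\theta^\top x,y)$.

Boundedness is also assumed in [4], and it underlies the constant $B$ in (1).

**Assumption 4.2 (nondegenerate labels).** We have $A''>0$, $A(s)\ge\max\{s,0\}$ and $y\in[0,1]$. For some $\pi_0,w_0>0$, we have $\pi_0\le\mathbb Ey\le1-\pi_0$ and $w\ge w_0$.

The logistic loss, with $A(s)=\log(1+e^s)$, meets the conditions on $A$. The model need not be well specified.

Throughout, $c,C>0$ and the constants in $\asymp$ depend only on $\alpha$. When Assumption 4.2 is used, they may also depend on $A,\sigma,\pi_0,w_0$.

### 4.1 Fast generalization bounds

**Theorem 4.1.** *Suppose Assumption 4.1 holds, and consider either of the following cases.*

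*(a) The mask is arbitrary, and $\Lambda=1/\min_{|s|\le R}A''(s)<\infty$.*

*(b) The mixup is vanilla, $\sigma>0$, Assumption 4.2 holds, and $\Lambda=R^{\alpha+2}\min\{W,R\}$.*

*Fix $\varepsilon\ge0$ and $\delta\in(0,1)$, and put $u=\log(3/\delta)$. With probability at least $1-\delta$, every $\theta\in\widehat{\mathcal W}_\varepsilon$ satisfies*
$$\operatorname{GError}(\theta)\le C\Lambda W\frac{\sqrt{(r+u)(\tau+u)}}{n}+C\sqrt{\frac{\Lambda W\varepsilon(\tau+u)}{n}}+B\sqrt{\frac u{2n}}.\tag{2}$$
*Moreover,*
$$\mathbb E\operatorname{GError}(\hat\theta)\le C\Lambda W\frac{\sqrt{r(\tau+1)}}n\le C'\Lambda W\frac rn.$$

The last term of (2) is the sampling error at the single point $\theta^*$, and it matches the last term of (1). The gain is in the part that depends on the dimension, which decays as $1/n$ once $\varepsilon=O(r/n)$.

The proof also gives a bound uniformly over $\Theta$, and hence over $\mathcal W_\gamma\cap\Theta$. There, the first two terms of (2) are replaced by $CR\sqrt{W(\tau+u)/n}+CWRu/n$, which has no separate rank term.

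For light-tailed inputs, boundedness can be dropped altogether.

**Theorem 4.2.** *Consider vanilla mixup with $\sigma>0$ and $\Theta=\mathbb R^d$ under Assumption 4.2. Suppose that $\|v^\top x\|_{L_p}\le\kappa\sqrt p\,\|v^\top x\|_{L_2}$ for all $v$ and all $p\ge2$, and let $c,C$ depend also on $\kappa$ and $W$. Put $u=\log(3/\delta)$. If $\varepsilon+(r+u)/n\le c$, then with probability at least $1-\delta$ every $\theta\in\widehat{\mathcal W}_\varepsilon$ satisfies*
$$\operatorname{GError}(\theta)\le C\Big(\frac{r+u}n+\sqrt{\frac{\varepsilon(r+u)}n}+\sqrt{\frac un}\Big).$$

### 4.2 Sharpness and comparison with importance weighting

Take the logistic loss and vanilla mixup. Let $\Gamma_\sigma$ be the supremum of $\mathbb E\operatorname{GError}(\hat\theta)$ over all problems $(P,\Theta)$ of rank $r$ that satisfy Assumptions 4.1 and 4.2 with the given $R,W$ and with $\pi_0=1/4$, $w_0=1/2$.

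**Theorem 4.3.** *There is a constant $C_0=C_0(\alpha,\sigma)$ such that the following holds for all $R\ge C_0$, $W\ge1$, $r\ge2$ and $n\ge C_0RWr$.*

*(a) For RMix, that is, for $\sigma>0$,*
$$\Gamma_\sigma\asymp\min\Big\{R^{\alpha+2}\min\{W,R\}\frac{Wr}n,\ \sqrt{\frac{RWr}n}\Big\}.$$

*(b) For IW, $\Gamma_0\asymp\sqrt{RWr/n}$ whenever $n\le Wre^R/R$.*

*(c) The lower bound in (b) also holds for RMix with the all-or-nothing mask $M\in\{\mathbf 0,\mathbf 1\}$.*

*The lower bounds hold for every choice of minimizer.*

For example, let $R=2\log n$. The worst-case error of IW is then of order $\sqrt{Wr\log n/n}$, whereas RMix has error $O(Wr(\log n)^{\alpha+3}/n)$ on every admissible problem.

Part (a) shows that the constant $\Lambda$ of Theorem 4.1(b) is optimal. Part (c), at $n\approx Wre^R/R$, shows that a fast bound valid for all masks needs $\Lambda\ge ce^{R/2}$.

**Remark.** Like (1), these results concern the gap between test and training loss. Mixing biases the minimizer, so they are not excess-risk bounds and do not conflict with [13]. We have not optimized the dependence on $\sigma,\pi_0,w_0$. For the logistic loss, our proof gives constants exponential in $1/(\sigma\pi_0w_0)$.

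### 4.3 Rethinking the effect of mixing

The proof of Theorem 4.1 has three steps. We show that $F$ grows quadratically around $\theta^*$. This confines $\widehat{\mathcal W}_\varepsilon$ to an $H$-ball of radius $O(\sqrt{r/n}+\sqrt\varepsilon)$. On that ball, the generalization error varies by at most the radius times $O(\sqrt{(\tau+1)/n})$.

For vanilla mixup, the first step rests on two lemmas, which take the place of retentiveness. Both assume $\sigma>0$ and Assumption 4.2, and neither needs bounded logits. The first says that a small mixed loss forces most logits to be moderate.

**Lemma 4.4.** *For every $\theta$, $\mathbb E|\theta^\top x|\le CU(\theta)\le2CF(\theta)$.*

The samples with moderate logits then lend curvature to all the others. Let
$$Q_\theta(v)=\mathbb E[\omega A''(\theta^\top\tilde x)(v^\top\tilde x)^2]$$
be the Hessian form of $U$.

**Lemma 4.5.** *If $F(\theta)\le A(0)+1$, then for every $v$,*
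$$Q_\theta(v)\ge c\,\mathbb E\Big[\Big(1+\frac{w}{1+|\theta^\top x|}\Big)\frac{(v^\top x)^2}{(1+|\theta^\top x|)^{\alpha+2}}\Big].$$

## 5 Conclusion

We showed that models trained on the exact RMix loss have a generalization error whose dimension-dependent part is $O(r/n)$. For logistic regression with vanilla mixup, we found the worst-case expected error up to constants and separated RMix from importance weighting. The optimal dependence on $R$ for particular spatial masks remains open, as does an extension to nonlinear models.

## Appendix A: Proof

We write $\Delta=\theta-\theta^*$, $t=\theta^\top x$ and $t'=\theta^\top x'$. The symbol $P_m$ denotes the average over $m$ i.i.d. observations, and $P$ denotes the corresponding expectation. We use two standard facts.

**Talagrand's inequality** [14]. Consider a separable class of functions with $|g|\le b$ and $Pg^2\le v$, and let $Z=\sup_g|(P-P_m)g|$. With probability at least $1-e^{-u}$,
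$$Z\le2\mathbb EZ+C\sqrt{vu/m}+Cbu/m.$$

**Symmetrization and contraction** [15, Lemma 6.3 and Theorem 4.12]. Suppose each observation determines a vector $X$, a number $\omega$ and an $\omega$-Lipschitz function $\psi$ with $\psi(0)=0$. For any set $\mathcal T$, any $u\ge1$ and independent signs $\epsilon_i$,
$$\Big\|\sup_{\Delta\in\mathcal T}|(P-P_m)\psi(\Delta^\top X)|\Big\|_{L_u}\le4\Big\|\sup_{\Delta\in\mathcal T}\Big|\frac1m\sum_i\epsilon_i\omega_i\Delta^\top X_i\Big|\Big\|_{L_u}.\tag{3}$$

### A.1 Curvature of the exact loss

**Lemma A.1.** *We have $H\succeq c_\alpha\Sigma_X$ for some $c_\alpha\in(0,1]$, and hence $\tau\le r/c_\alpha$. If $\mathbb Ex=0$, then $\tau\le W\operatorname{tr}((\Sigma_X^{(M)})^\dagger\Sigma_X)$, where $\Sigma_X^{(M)}=\mathbb E[D_M\Sigma_XD_M]$ and $D_M=\operatorname{diag}(\mathbf 1-M)$.*

*Proof.* Put $\xi=v^\top x$ and $\xi'=v^\top x'$. Jensen's inequality in $M$ gives
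$$\|v\|_H^2\ge\mathbb E[(1-\lambda)w'(\lambda\xi+(1-\lambda)\xi')^2].$$
Under the Beta law, $\mathbb E_\lambda[(1-\lambda)(\lambda\xi+(1-\lambda)\xi')^2]$ is a positive definite form in $(\xi,\xi')$, so it is at least $c_\alpha\xi'^2$. At $\lambda=0$ the integrand equals $\xi'^2$. This proves the first claim.

If $\mathbb Ex=0$, the cross terms in $H$ vanish. Since $\mathbb E[xx^\top]\succeq\Sigma_X/W$, we get $H\succeq\Sigma_X^{(M)}/W$. Jensen's inequality also gives $\Sigma_X^{(M)}\succeq\Sigma_X/4$. So the range of $\Sigma_X^{(M)}$ contains that of $\Sigma_X$, and the trace inequality follows. ∎

*Proof of Lemma 4.4.* Let $s=\lambda t+(1-\lambda)t'$ and $\tilde y=\lambda y+(1-\lambda)y'$. The loss is nonnegative and affine in the label, so $f_\theta\ge w_0\ell(s,\tilde y)$. From $A(s)\ge s_+$ we get
$$\ell(s,\tilde y)\ge(1-\tilde y)s_++\tilde ys_-\ge\tilde y(1-\tilde y)|s|\ge\big(y(1-y')+y'(1-y)\big)\lambda(1-\lambda)|s|.$$
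Under the Beta law, $\mathbb E_\lambda[\lambda(1-\lambda)|s|]$ is a norm of $(t,t')\in\mathbb R^2$, so it is at least $c|t|$. The mean of $y(1-y')+y'(1-y)$ over $y'$ is at least $\pi_0$. Therefore $U(\theta)\ge c\sigma w_0\pi_0\mathbb E|t|$. Finally, $U\le2F$ because $L\ge0$ and $n\ge2$. ∎

*Proof of Lemma 4.5.* By Lemma 4.4 and Markov's inequality, $\mathbb P(|t'|\le T)\ge1/2$ for a constant $T$. Fix $z$, and fix $z'$ with $|t'|\le T$. Set
$$h=\frac1{4(1+|t|)},\qquad I=[h,2h]\subset(0,1/2].$$
For $\lambda\in I$ we have $|\theta^\top\tilde x|\le T+1$, so $A''(\theta^\top\tilde x)\ge c$. On $I$ we also have $\omega\ge hw+w_0/2$, and the Beta density is at least $ch^{\alpha-1}$.

The function $\phi(\lambda)=v^\top\tilde x$ is affine, with $\phi(1)=v^\top x$. Let $\phi_0$ be its value at the midpoint of $I$, and let $\phi_1$ be its slope. By Cauchy–Schwarz,
$$(v^\top x)^2\le(|\phi_0|+|\phi_1|)^2\le\Big(1+\frac{12}{h^2}\Big)\Big(\phi_0^2+\frac{h^2\phi_1^2}{12}\Big)\le\frac{13}{h^3}\int_I\phi^2\,d\lambda .$$
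Hence
$$\mathbb E_\lambda[\omega A''(\theta^\top\tilde x)(v^\top\tilde x)^2]\ge c(1+hw)h^{\alpha+2}(v^\top x)^2.$$
Averaging over the independent samples $z'$ and $z$ proves the lemma. ∎

**Lemma A.2.** *In both cases of Theorem 4.1, $\Lambda\ge R$, and $F(\theta)-F(\theta^*)\ge c\|\Delta\|_H^2/\Lambda$ for all $\theta\in\Theta$.*

*Proof.* Optimality of $\theta^*$, convexity of $L$ and Taylor's formula with integral remainder give
$$F(\theta)-F(\theta^*)\ge\frac12\int_0^1(1-s)\,Q_{\theta^*+s\Delta}(\Delta)\,ds.\tag{4}$$

In case (a), $Q_\theta(v)\ge\|v\|_H^2/\Lambda$ on $\Theta$, so (4) gives the growth bound. Also $2R/\Lambda\le A'(R)-A'(-R)\le2$.

In case (b), $\Lambda\ge R^2\ge R$. We have
$$\|v\|_H^2\le\mathbb E\big[(w+w')\big((v^\top x)^2+(v^\top x')^2\big)\big]=2\mathbb E[(1+w)(v^\top x)^2]$$
and $1+w\le2\min\{W,R\}(1+w/R)$. So Lemma 4.5 gives $Q_\theta(v)\ge c\|v\|_H^2/\Lambda$ on the convex set $\{\theta\in\Theta:F(\theta)\le A(0)+1\}$. This set contains $\theta^*$, because $F(\theta^*)\le F(0)=A(0)$. Inside it, apply (4). Outside it,
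$$F(\theta)-F(\theta^*)\ge1\ge\|\Delta\|_H^2/(4R^2)\ge\|\Delta\|_H^2/(4\Lambda).\qquad∎$$

### A.2 Localization

**Lemma A.3.** *Let $(g_\theta)$ be a separable class with $|g_\theta|\le b$ and $Pg_\theta^2\le aV(\theta)$. Put $Z(\varrho)=\sup_{V(\theta)\le\varrho}|(P-P_m)g_\theta|$, and suppose that $\mathbb EZ(\varrho)\le\sqrt{a\varrho D/m}+e_0$ for all $\varrho>0$. Let $u\ge1$ and $\eta>0$.*

*(i) With probability at least $1-e^{-u}$, $Z(\varrho)\le C\big(\sqrt{a\varrho(D+u)/m}+e_0+bu/m\big)$.*

*(ii) The variable $Y=\sup_\theta\big(|(P-P_m)g_\theta|-\eta V(\theta)\big)_+$ satisfies*
$$\|Y\|_{L_u}\le C\Big(\frac{a(D+u)}{\eta m}+e_0+\frac{bu}m\Big).$$

*Proof.* Part (i) is Talagrand's inequality. For (ii), define $\varrho_0$ by $\eta\varrho_0=a(D+u)/(\eta m)+bu/m$. Apply (i) with $(2^k\varrho_0,u+k)$ for every integer $k\ge0$. With probability at least $1-2e^{-u}$, for all $k$,
$$Z(2^k\varrho_0)\le C\big(2^{k/2}(1+k)\eta\varrho_0+e_0\big).$$
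On the shell $2^{k-1}\varrho_0<V\le2^k\varrho_0$, with $k\ge1$, the subtracted term is at least $2^{k-1}\eta\varrho_0$. Since $C2^{k/2}(1+k)-2^{k-1}$ is bounded above, we get $Y\le C(\eta\varrho_0+e_0)$ on this event. This tail bound holds for every $u\ge1$, and integrating it gives (ii). ∎

**Lemma A.4.** *In the setting of (3), suppose that $0\le\omega\le W$, $|\Delta^\top X|\le2R$ and $S:=\mathbb E[\omega XX^\top]\preceq J$. Then Lemma A.3 applies to $g_\theta=\psi(\Delta^\top X)$ with*
$$V=\|\Delta\|_J^2,\quad a=W,\quad b=2WR,\quad D=16\operatorname{tr}(J^\dagger S),\quad e_0=0.$$

*Proof.* The values of $a$ and $b$ follow from $|g_\theta|\le\omega|\Delta^\top X|$. The vector $\omega X$ lies in the range of $J$ almost surely. By (3) and Cauchy–Schwarz,
$$\mathbb EZ(\varrho)\le4\sqrt\varrho\ \mathbb E\Big\|\frac1m\sum_i\epsilon_i\omega_iX_i\Big\|_{J^\dagger}\le4\sqrt{\varrho W\operatorname{tr}(J^\dagger S)/m}.\qquad∎$$

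### A.3 Proof of Theorem 4.1

Define the increments
$$\mathcal D(\theta)=(F-F_n)(\theta)-(F-F_n)(\theta^*),\qquad\mathcal G(\theta)=\operatorname{GError}(\theta)-\operatorname{GError}(\theta^*).$$

**Step 1: reduction to independent pairs.** A permutation of the sample produces $m=\lfloor n/2\rfloor$ independent consecutive pairs. Averaging their mean loss over all permutations gives the mean over all pairs $i\ne j$. Therefore
$$\mathcal D(\theta)=\Big(1-\frac1n\Big)\mathbb E_{\mathrm{perm},\lambda,M}\big[(P-P_m)(f_\theta-f_{\theta^*})\big]+\frac1n\mathcal G(\theta),\tag{5}$$
where $P$ and $P_m$ act on pairs with $(\lambda,M)$ fixed.

Let $S_{\lambda,M}=\mathbb E[\omega\tilde x\tilde x^\top\mid\lambda,M]$. The inputs $x,x'$ lie in the range of $\Sigma_X$, so this matrix has rank at most $2r$. Its average is $H$, which may have much larger rank. For this reason we bound each mask separately.

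The pair loss is $\omega$-Lipschitz in $\theta^\top\tilde x$. Apply Lemmas A.4 and A.3(ii) to each pair process, with $J=S_{\lambda,M}$ and offset $\eta$. Apply them also to $\mathcal G$, with $J=\Sigma_X$ and offset $c_\alpha\eta$. Averaging as in (5), and using Lemma A.1 and Minkowski's inequality, we obtain
$$|\mathcal D(\theta)|\le\eta\|\Delta\|_H^2+Y\ \text{ for all }\theta\in\Theta,\qquad\|Y\|_{L_u}\le C\Big(\frac{W(r+u)}{\eta n}+\frac{WRu}n\Big).$$

**Step 2: locating the trained models.** For $\theta\in\widehat{\mathcal W}_\varepsilon$, Lemma A.2 gives $c\|\Delta\|_H^2/\Lambda\le\varepsilon+\mathcal D(\theta)$. Take $\eta=c/(2\Lambda)$. By Markov's inequality, $Y\le e\|Y\|_{L_u}$ with probability at least $1-e^{-u}$. Since $\Lambda\ge R$, on this event every $\theta\in\widehat{\mathcal W}_\varepsilon$ satisfies
$$\|\Delta\|_H^2\le\varrho:=C\Lambda\Big(\varepsilon+\frac{\Lambda W(r+u)}n\Big).$$

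**Step 3: the error on this ball.** Apply Lemmas A.4 and A.3(i) to $\mathcal G$ with $J=H/c_\alpha$. With probability at least $1-e^{-u}$,
$$\sup_{\theta\in\Theta,\ \|\Delta\|_H^2\le\varrho}|\mathcal G(\theta)|\le C\sqrt{\frac{W\varrho(\tau+u)}n}+\frac{CWRu}n.\tag{6}$$
Since $\Lambda\ge R$, this is bounded by the first two terms of (2). Hoeffding's inequality gives $\operatorname{GError}(\theta^*)\le B\sqrt{u/(2n)}$ with probability at least $1-e^{-u}$. A union bound proves (2). The uniform bound stated after the theorem follows from (6) with $\varrho=4R^2$.

For $\varepsilon=0$ and every $u\ge1$, Steps 2 and 3 give $\mathcal G(\hat\theta)\le Cu\Lambda W\sqrt{r(\tau+1)}/n$ with probability at least $1-2e^{-u}$. Integrating this tail and using $\mathbb E\operatorname{GError}(\theta^*)=0$ proves the bound in expectation. ∎

### A.4 Proof of Theorem 4.2

Vanilla mixup commutes with linear maps, so we may assume $d=r$ and $\mathbb E[xx^\top]=I$. Hölder's inequality gives $\|t\|_{L_2}^3\le\|t\|_{L_1}\|t\|_{L_4}^2$. Together with Lemma 4.4, this yields
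$$\|\theta\|\le4\kappa^2\mathbb E|t|\le CF(\theta).$$
Thus $\theta^*$ exists and $\|\theta^*\|\le C$.

The function $F$ is $W$-Lipschitz, so $F\le A(0)+1$ on the ball $\|\Delta\|\le1/W$. On this ball, Cauchy–Schwarz and Lemma 4.4 give, for a large constant $T$,
$$\mathbb E[(v^\top x)^2\mathbf 1\{|t|>T\}]\le4\kappa^2\|v\|^2\sqrt{C/T}\le\|v\|^2/2 .$$
Lemma 4.5 then gives $Q_\theta(v)\ge c\|v\|^2$. By (4), $F(\theta)-F(\theta^*)\ge c\|\Delta\|^2$ on the ball.

Let $X_i$ be i.i.d. copies of $x$, or of $\tilde x$ with $\lambda$ fixed. The vector $m^{-1/2}\sum_i\epsilon_iX_i$ is $C\kappa$-sub-Gaussian in every direction. A $1/2$-net of the sphere bounds the $L_u$ norm of its length by $C\kappa\sqrt{r+u}$ [16]. Combine this with (3), using the Lipschitz constant $W$, and with (5) and Markov's inequality. For a fixed $s>0$, with probability at least $1-e^{-u}$,
$$\sup_{\|\Delta\|\le s}\big(|\mathcal D(\theta)|+|\mathcal G(\theta)|\big)\le Cs\sqrt{(r+u)/n}.\tag{7}$$

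Choose $s=C_1(\sqrt\varepsilon+\sqrt{(r+u)/n})$ with $C_1$ large. The hypothesis of the theorem ensures $s\le1/W$. On the sphere $\|\Delta\|=s$,
$$F_n(\theta)-F_n(\theta^*)\ge cs^2-Cs\sqrt{(r+u)/n}>\varepsilon .$$
By convexity of $F_n$, the set $\widehat{\mathcal W}_\varepsilon$ lies inside this sphere, so (7) bounds $\mathcal G$ on it.

Finally, $0\le w\ell(\theta^{*\top}x,y)\le W(A(0)+|\theta^{*\top}x|)$, and the right side is $C$-sub-Gaussian. Hence $\operatorname{GError}(\theta^*)\le C\sqrt{u/n}$ with probability at least $1-e^{-u}$. Adding the two bounds proves the theorem. ∎

### A.5 Upper bounds in Theorem 4.3

The fast bound is Theorem 4.1(b). It remains to prove $\mathbb E\operatorname{GError}(\hat\theta)\le C\sqrt{RWr/n}$ for $n\ge RWr$. Put $g_\theta=w\ell(\theta^\top x,y)$ and $b=2WR$, so that $0\le g_\theta\le b$.

**Step 1: $\mathbb EL_n(\hat\theta)\le C$.** Let $\bar w=P_nw$. Then $F_n(\hat\theta)\le F_n(0)=\bar w\log2$, which settles the case $\sigma=0$.

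Now let $\sigma>0$. The function $(1-y)s_++ys_-$ is positively homogeneous and 1-Lipschitz in $s$. It lies between $\ell(s,y)-\log2$ and $\ell(s,y)$. Hence
$$\ell(\lambda t_i+(1-\lambda)t_j,y_j)\ge(1-\lambda)\ell(t_j,y_j)-\log2-|t_i|.$$
Multiply by $(1-\lambda)w_j$ and average. Since $\mathbb E(1-\lambda)^2\ge1/4$,
$$L_n(\theta)/4\le F_n(\theta)+\bar w(\log2+P_n|t|).$$

Suppose $P_ny\in[1/8,7/8]$. The first inequality of Lemma 4.4 does not use $\mathbb Ew=1$, so it applies to the empirical distribution and gives $P_n|t|\le CF_n(\theta)$. Thus $L_n(\hat\theta)\le C(\bar w+\bar w^2)$, and $\mathbb E\bar w^2\le1+W/n\le2$. The complementary event has probability at most $C/n$ by Chebyshev's inequality, so it contributes at most $Cb/n\le C$.

**Step 2: a relative deviation bound.** Define $Z(\varrho)$ as in Lemma A.3, with $V=L$ and $m=n$. If $L(\theta),L(\theta')\le\varrho$ and $\|(\theta-\theta')^\top x\|_{L_\infty}\le\zeta^2R$, then
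$$P_n(g_\theta-g_{\theta'})^2\le\zeta^2WR\,P_n(g_\theta+g_{\theta'})\le\zeta^2b(\varrho+Z(\varrho)).$$
Also $P_ng_\theta^2\le b(\varrho+Z(\varrho))$. The functions $\theta^\top x$ lie in an $r$-dimensional $L_\infty$-ball of radius $R$. For $\zeta\le1$, every subset of this ball contains a $\zeta^2R$-net of size at most $(3/\zeta^2)^r$.

Symmetrization, Dudley's entropy integral [16] and Jensen's inequality now give $\mathbb EZ(\varrho)\le C\sqrt{br(\varrho+\mathbb EZ(\varrho))/n}$. Solving this inequality,
$$\mathbb EZ(\varrho)\le C\sqrt{br\varrho/n}+Cbr/n.$$

Apply Lemma A.3(ii) with $a=b$, $u=1$ and $\eta=\frac12\sqrt{RWr/n}\le\frac12$. It gives $\operatorname{GError}\le\eta L+Y$ on $\Theta$, with $\mathbb EY\le Cbr/(\eta n)\le C\eta$. Since $L=L_n+\operatorname{GError}$, we get $\operatorname{GError}\le2\eta L_n+2Y$. Step 1 completes the proof. ∎

### A.6 Lower bounds in Theorem 4.3

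**Construction.** Let
$$q=r-1,\qquad\nu=\frac1{2\alpha+1},\qquad p=\frac{\nu^2}{100WR}.$$
Write $\theta=(\theta_0,\beta)\in\Theta=[0,1]\times[-1,1]^q$. There are two groups.

- The majority has probability $1-p$ and weight $w_{\rm maj}=(1-pW)/(1-p)\in[1/2,1]$. Its label is uniform on $\{0,1\}$, and $x=(\nu(2y-1),0)$.
- The minority has probability $p$, weight $W$ and label $0$. Its input is uniform on the $2q$ points $\frac R4(3,\pm e_k)$.

This problem is admissible. The minority logits are $t_k^\pm=R(3\pm\beta_k)/4\in[R/2,R]$. Let $N_k^\pm$ count the corresponding samples, and put
$$N_k=N_k^++N_k^-,\qquad S_k=N_k^+-N_k^-,\qquad N=\sum_kN_k,\qquad\mu=\mathbb EN_k=np/q.$$
Taking $C_0$ large makes $\mu$ as large as needed. By Chernoff's bound, the event $E=\{N\le2np\}$ fails with probability at most $e^{-\mu/3}$.

The double sum in $F_n$ is symmetric. We may therefore replace $(\lambda,M)$ by $(1-\lambda,\mathbf 1-M)$ with probability $1/2$ without changing $F_n$. After this change,
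$$\mathbb E\lambda^2\ge1/4,\qquad2\big(\mathbb E\lambda^2-\mathbb E\lambda(1-\lambda)\big)=\mathbb E(2\lambda-1)^2\ge\nu.$$
Set $K=R^{\alpha+1}\min\{W,R\}$ in case (a), and $K=e^{R/2}/R$ in cases (b) and (c). In all cases $K\ge1$.

**Step 1: $\hat\theta_0=1$ on $E$.** For a pair of majority samples, write the first coordinate of $\tilde x$ as $\nu\xi$, and put $\bar\xi=\mathbb E[\xi\mid\lambda]$. Then $|\xi|\le1$ and $\bar\xi^2\ge(2\lambda-1)^2$, and the mixed label is $(1+\bar\xi)/2$. Since $|A'(s)-1/2|\le|s|/4$, the $\theta_0$-derivative of this pair's loss is
$$w_{\rm maj}\,\mathbb E\Big[\nu\xi\Big(A'(\theta_0\nu\xi)-\frac{1+\bar\xi}2\Big)\Big]\le w_{\rm maj}\Big(\frac{\nu^2}4-\frac{\nu^2}2\Big)\le-\frac{\nu^2}8.$$
On $E$, the other pairs form a fraction at most $4p\le1/2$, and each has derivative at most $WR$. So $\partial_{\theta_0}F_n\le-\nu^2/16+\nu^2/25<0$ throughout $\Theta$.

**Step 2: the remaining coordinates.** Work on $E$. From now on $\beta$ denotes the coordinates of $\hat\theta$, and $t_j=\hat\theta^\top x_j$. For $t\in[R/2,R]$, define
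$$\Phi(t)=\frac2n\sum_j\mathbb E\Big[\lambda^2WA'(s_j)+\lambda(1-\lambda)w_j\big(A'(s_j)-y_j\big)\Big].$$
Here $s_j=\lambda t+(1-\lambda)t_j$ in case (a), and $s_j=t$ in cases (b) and (c). The derivative of $F_n$ with respect to the logit $t_i$ of a minority sample is $\Phi(t_i)/n$. Hence
$$\partial_{\beta_k}F_n(\hat\theta)=\frac R{4n}\big(N_k^+\Phi(t_k^+)-N_k^-\Phi(t_k^-)\big).\tag{8}$$

We first claim that $cW\le\Phi\le2W$. The upper bound is immediate. If $y_j=0$, then $s_j\ge-1$, and the $j$-th expectation is at least $WA'(-1)/4$. If $y_j=1$, then $s_j\ge0$, and it is at least $\frac W2(\mathbb E\lambda^2-\mathbb E\lambda(1-\lambda))\ge W\nu/4$.

Next we bound $\Phi'$. In cases (b) and (c), $0<\Phi'\le We^{-R/2}=W/(KR)$. In case (a),
$$\Phi'(t)=\frac2n\sum_j\mathbb E\big[\lambda^2(\lambda W+(1-\lambda)w_j)A''(s_j)\big].$$
At least half of the indices $j$ belong to the majority, and for them $A''(s_j)\asymp e^{-\lambda t}$. For fixed $a,a'>0$ and all $t\ge1$,
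$$\int_0^1\lambda^{a-1}(1-\lambda)^{a'-1}e^{-\lambda t}\,d\lambda\asymp t^{-a}.$$
So the Beta part of each majority term is of order $WR^{-(\alpha+3)}+R^{-(\alpha+2)}\asymp W/(KR)$. The atom at $\lambda=1$ and the minority terms have $s_j\ge R/2$, so they add at most $2We^{-R/2}\le CW/(KR)$. Thus $\Phi'\asymp W/(KR)$ in case (a).

Suppose $N_k\ge1$ and, by symmetry, $S_k\ge0$. If $\beta_k>0$, then (8) is positive, which contradicts optimality. So $\beta_k\le0$. Optimality then makes (8) nonnegative, which reads
$$S_k\Phi(t_k^-)\ge N_k^+\big(\Phi(t_k^-)-\Phi(t_k^+)\big),$$
with equality unless $\beta_k=-1$. We have $t_k^--t_k^+=R|\beta_k|/2$ and $N_k/2\le N_k^+\le N_k$. Put $b_k=\min\{1,K|S_k|/N_k\}$, with $b_k=0$ if $N_k=0$. The bounds on $\Phi$ and $\Phi'$ give, whenever $N_k\ge1$,
$$S_k\beta_k\le0,\qquad|\beta_k|\ge cb_k,\qquad\text{and in case (a) also}\quad|\beta_k|\le Cb_k.\tag{9}$$

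**Step 3: the generalization error.** Let $\theta^\circ=(1,0)$. On $E$, the majority has the same losses under $\hat\theta$ and $\theta^\circ$. Therefore
$$\operatorname{GError}(\hat\theta)-\operatorname{GError}(\theta^\circ)=\frac Wn\sum_k\big[(\mu-N_k)A_k^{\rm even}-S_kA_k^{\rm odd}\big],\tag{10}$$
where
$$A_k^{\rm even}=\frac{A(t_k^+)+A(t_k^-)}2-A(3R/4),\qquad A_k^{\rm odd}=\frac{A(t_k^+)-A(t_k^-)}2.$$
On $[R/2,R]$ we have $A'\ge1/2$ and $0\le A''\le e^{-R/2}$. So $A_k^{\rm odd}$ has the sign of $\beta_k$, with $|A_k^{\rm odd}|\ge R|\beta_k|/8$, and $0\le A_k^{\rm even}\le R^2e^{-R/2}|\beta_k|$. By (9), the $k$-th bracket in (10) is at least
$$cR|S_k|b_k-R^2e^{-R/2}(N_k-\mu)_+|\beta_k|.\tag{11}$$

Given $N_1,\dots,N_q$, the variable $S_k$ is a sum of $N_k$ independent signs. The Paley–Zygmund inequality gives $|S_k|\ge\sqrt{N_k}/2$ with conditional probability at least $3/16$. For large $\mu$, the event $E\cap\{N_k\ge\mu/2\}$ has probability at least $1/2$. Hence
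$$\mathbb E[|S_k|b_k\mathbf 1_E]\ge c\min\{\sqrt\mu,K\}.$$

For the second term of (11), we claim that
$$\mathbb E[(N_k-\mu)_+|\beta_k|\mathbf 1_E]\le C\min\{\sqrt\mu,K\}.$$
We always have $\mathbb E(N_k-\mu)_+\le\sqrt\mu$. In case (a), the claim follows from (9), since $\mathbb E[b_k\mid N_k]\le\min\{1,K/\sqrt\mu\}$ for $N_k>\mu$. In cases (b) and (c), the condition $n\le Wre^R/R$ gives $\sqrt\mu\le K$, so $|\beta_k|\le1$ suffices.

For $R\ge C_0$, the first term of (11) therefore dominates in expectation. The contribution of $E$ to the expectation of the left side of (10) is at least
$$c\,\frac{WRq}n\min\{\sqrt\mu,K\}.\tag{12}$$
Since $WRq/n=\nu^2/(100\mu)$, this is at least $c/\mu$.

Off $E$, the left side of (10) is at least $-L_n(\hat\theta)-L(\theta^\circ)\ge-C(1+N/(np))$. By Cauchy–Schwarz, this part contributes at least $-Ce^{-\mu/6}$ to the expectation. For large $\mu$, its size is less than half of (12).

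Finally, $\mathbb E\operatorname{GError}(\theta^\circ)=0$ and $q\ge r/2$. We conclude that
$$\mathbb E\operatorname{GError}(\hat\theta)\ge c\min\Big\{\sqrt{\frac{RWr}n},\ KR\,\frac{Wr}n\Big\}.$$
In case (a) this is the stated lower bound. In cases (b) and (c) we have $\sqrt\mu\le K$, so (12) is of order $\sqrt{RWr/n}$, as required. ∎
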